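# Conditional Limits of Stability Proxies in Differential Privacy, and a Constant-Factor Proxy for the Normalized Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith and Thakurta release a selected model privately by computing a *proxy*: a selector, together with a low-sensitivity lower bound on the number of records that must change before its answer does. We ask whether efficient proxies can do everything that efficient private algorithms can, when $\epsilon$ is constant and the answer must be correct with probability $1-\delta$.

For finite universes and inverse-polynomial $\delta$ they can, up to a constant factor in the certified distance. Under the randomized Exponential Time Hypothesis, this fails as soon as $\delta$ is smaller. For every efficiently computable $k=k(p)\to\infty$ with $k\le p^{1/24}$, we construct a polynomial-time selector over a universe of size $2p$. An efficient $\epsilon$-private algorithm releases its value, with error probability at most $\delta=p^{-k}$, wherever it is stable to $\Theta(k\log p/\epsilon)$ changes. Yet no efficient proxy certifies distance $(\log^6k)(\log p)/\epsilon$ on those data sets, even if it may alter the selector elsewhere. A polynomial gap follows from $\mathsf{NP}\not\subseteq\mathsf{BPP}$ alone.

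For the Lasso on bounded records we give a closed-form proxy. It is within a constant factor (and an additive constant) of the true distance to instability whenever the minimizer is unique and its $\ell_1$ norm is at most the bound on the responses.

## 1 Introduction

A model selection procedure maps a data set to a discrete answer, such as a set of features. If the answer survives many changes to the data, one can hope to publish it exactly and still protect each record. Smith and Thakurta [22], building on Dwork and Lei [5], made this precise. Their algorithm $\mathcal A_{dist}$ adds noise to the distance from the input to the nearest unstable data set, and publishes the answer if the result is large.

That distance may be hard to compute, so they allow a substitute. The selector may be replaced by one that agrees with it on the inputs of interest, and the distance by a low-sensitivity lower bound. They construct two such proxies, one from subsampling and one for the Lasso, and identify the design of efficient proxies as the central difficulty. We study how far this approach can be taken.

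**Our Contributions.** Our main result is a selector whose stable values can be released privately in polynomial time but which, under standard worst-case hypotheses, has no efficient proxy of comparable quality. A converse shows that this cannot happen when $\delta$ is inverse polynomial. We also show that the Lasso, under the normalization of [22], has an essentially optimal proxy.

**Differential privacy.** A data set is a finite multiset over a universe $U$. The distance between two data sets is the number of additions and removals needed to turn one into the other, and *neighbors* are at distance one. Logarithms are natural unless marked.

**Definition 1 (Differential privacy; see [6, 22]).** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in O]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and events $O$. It is $\epsilon$-private if this holds with $\delta=0$.*

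### 1.1 Generic Proxies: A Threshold in $\delta$

Call the distance that a proxy certifies its *radius*. The method of [22] needs radius $2\log(1/\delta)/\epsilon$, and then errs with probability at most $\delta$. Fix a constant $\epsilon\le1$, and let data sets have size polynomial in a parameter $p$.

- *From privacy to proxies* (Theorem 3). Over a finite universe, an $(\epsilon,\delta)$-private algorithm with error probability $\delta$ yields a proxy of radius $\Omega(\log(1/\delta)/\epsilon)$. The overhead is polynomial in the input length and $1/\delta$. For negligible $\delta$, polynomial time still buys any constant multiple of $\log p/\epsilon$.

- *Privacy without proxies* (Proposition 9 and Theorem 10). Let $\delta=p^{-k}$, where $k\to\infty$ is efficiently computable and at most $p^{1/24}$. For our selector, a polynomial-time algorithm achieves the guarantee of $\mathcal A_{dist}$ up to a constant factor. Under the randomized Exponential Time Hypothesis (ETH), no efficient proxy reaches radius $(\log^6k)(\log p)/\epsilon$.

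Since $k$ may grow arbitrarily slowly, the threshold lies exactly at inverse-polynomial $\delta$. At the other end of the range, the true distance is polynomial in $p$ and the certifiable distance is polylogarithmic.

The example has two further consequences under randomized ETH. First, there is a choice between two models for which the subsampling proxy of [22] has the best sample size of any efficient proxy, up to polylogarithmic factors, while a different efficient private algorithm needs polynomially fewer samples (Corollary 11). Second, the barrier applies to every $\epsilon$-private mechanism whose output probabilities can be computed efficiently, such as the exponential mechanism with efficiently computable scores (Corollary 12).

**Technique: A decodable code with a hidden short word.** It is not enough to show that the distance to instability of one selector is hard to compute, because a proxy may switch selectors. From a formula $\varphi$ we build a linear code whose words carry a binary label. If $\varphi$ is unsatisfiable, an efficient decoder recovers the label despite any $k$ errors. If $\varphi$ is satisfiable, some codeword of weight $t\ll k$ flips the label. In the second case *no* selector can be both correct and $t$-stable on more than half the codewords. Running a proxy on a random codeword therefore decides $\varphi$. The main work is to decode far beyond $t$ errors without knowing whether the short word exists.

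### 1.2 A Proxy for the Lasso

The Lasso proxy of [22] uses four tests and takes sparsity and curvature parameters as input. We replace it by one ratio: the least value, over the optimality conditions, of the slack divided by a bound on one record's first-order influence. This ratio has global sensitivity at most $3$. If the minimizer is unique and its $\ell_1$ norm is at most the response bound, the distance to instability is at most $16$ times the ratio (Theorem 13). No incoherence, eigenvalue or distributional condition is needed.

**Assumptions.** All privacy and accuracy guarantees are free of complexity assumptions. The lower bounds assume either $\mathsf{NP}\not\subseteq\mathsf{BPP}$ or randomized ETH. By sparsification [14], the latter rules out bounded-error algorithms running in time $2^{o(N)}$ for 3SAT with at most $N$ variables and $N$ clauses. The hard selector is artificial. The separation concerns error probability $\delta$, the level at which proxies operate in [22].

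### 1.3 Prior Work on Stability and Computation

Linder et al. [17] and Steinke and Steinke [23] prove query lower bounds for privately evaluating black-box functions. These do not restrict an algorithm that can read the selector's code. Cummings and Durfee [4] prove NP-hardness for a particular way of preprocessing a function to lower its sensitivity. Hillebrand et al. [12] rule out certain efficient private algorithms for single transferable vote, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Georgiev and Hopkins [8] transfer hardness from robust to private estimation, and Hopkins et al. [13] obtain efficient private estimators from robust ones with suitable convex structure. In our example an efficient stable selector and an efficient private algorithm both exist. Only certification is hard.

Theorem 3 adapts the certification of robustness from privacy by Lecuyer et al. [16]. Our code draws on several known ideas:

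- the univariate encoding of polynomial systems used by Kipnis and Shamir [15];
- the digit-and-curve representation of Parvaresh and Vardy [20], in the form used for polynomial evaluation by Bhargava et al. [2];
- rank gaps for moment matrices, studied by Guruswami, Ren and Tang [11];
- power sums and Hankel rank, as in the 2026 hardness proofs for the closest vector problem by OpenAI and by Song (see [7] for the latter).

Testing an algorithm on a random labeled word is in the style of Goldreich and Goldwasser [9]. What we need beyond a hardness gap is an efficient decoder on the unsatisfiable side.

For the Lasso, Bastounis et al. [1] study support stability under entrywise perturbations, and Broderick et al. [3] use first-order influence to approximate the effect of deletions on estimators. Gu and Cai [10] study minimax limits of private support recovery. Theorem 13 instead gives a two-sided bound for individual data sets.

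## 2 Privacy and Proxies

**Definition 2 (Following [22]).** *A function $f$ is $\kappa$-stable on $\mathcal D$ if it is constant within distance $\kappa$ of $\mathcal D$. The largest such integer is $\mathrm{dist}_f(\mathcal D)$. A pair $(\hat f,\hat d)$ is* sound *if $\hat d\le\mathrm{dist}_{\hat f}$ everywhere. It is a* proxy *if, in addition, $\hat d$ changes by at most $1$ between neighbors. The pair* certifies $y$ at radius $\rho$ *on $\mathcal D$ if $\hat f(\mathcal D)=y$ and $\hat d(\mathcal D)\ge\rho$. It has* radius $\rho$ for $f$ on $\mathcal N$ *if it certifies $f(\mathcal D)$ at radius $\rho$ on each $\mathcal D\in\mathcal N$.*

The number $\mathrm{dist}_f(\mathcal D)$ is also the distance to the nearest *unstable* data set, meaning one on which $f$ is not $1$-stable. So a pair is a proxy whenever $\hat d$ has sensitivity $1$ and vanishes wherever $\hat f$ is unstable.

A pair may depend on a random seed chosen independently of the data. Our lower bounds ask only that it be sound with probability $0.9$, and that it certify each given $\mathcal D\in\mathcal N$ with probability $0.9$. They do not use the sensitivity condition.

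**Theorem 3 (From privacy to proxies).** *Let $U$ be finite, $0<\epsilon\le1$, $0<\beta\le1/50$ and $\delta\le\epsilon\beta$. Suppose that an $(\epsilon,\delta)$-private algorithm $\mathcal A$ outputs $f(\mathcal D)$ with probability at least $1-\beta$ on each member of a family $\mathcal N$ of data sets of size at most $n$. Put*
$$\rho=\frac{\log(1/(6\beta))}{2\epsilon}-1 .$$
*For every $\zeta\in(0,1)$ there is a randomized pair which, with probability at least $1-\zeta$, is a proxy of radius $\rho$ for $f$ on $\mathcal N$. Evaluating it takes*
$$O\!\left(\frac{(n+\rho+1)\log(|U|+1)+\log(1/\zeta)}{\epsilon^2\beta^2}\right)$$
*runs of $\mathcal A$.*

The proxy takes the logarithm of the observed rate at which $\mathcal A$ departs from its most common answer. The proof is in Appendix A.

## 3 A Decodable Code with a Hidden Short Word

**Definition 4.** *Given positive integers $b,m,h,r,k$, put $q=2^b$, $N=bm$ and $t=2m^4rh$. The integers are* admissible *for length $p$ if $m,h\ge2$, $N\ge32$, and*
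$$h^r\ge27k^2,\qquad q\ge2mrh,\qquad tq^{r+3}+3kN^2\le p .$$

**Theorem 5.** *For admissible parameters there is a function $g:\mathbb F_2^p\to\mathbb F_2$, computable deterministically in time $\mathrm{poly}(p)$, with the following property. Each 3CNF formula $\varphi$ with at most $N$ variables and $N$ clauses determines a nonempty set $X_\varphi\subseteq\mathbb F_2^p$ and a label $\chi:X_\varphi\to\mathbb F_2$. A uniform $x\in X_\varphi$ can be sampled together with $\chi(x)$ in time $\mathrm{poly}(p)$. Moreover:*

1. *If $\varphi$ is unsatisfiable, then $g(x')=\chi(x)$ for all $x\in X_\varphi$ and all $x'$ within Hamming distance $k$ of $x$.*
2. *If $\varphi$ is satisfiable, there is $x^*$ of weight at most $t$ such that $x+x^*\in X_\varphi$ and $\chi(x+x^*)\ne\chi(x)$ for all $x\in X_\varphi$.*

We give the construction here and the proofs in Appendix B.

### 3.1 From Formulas to Polynomials

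Let $Q=2^N$ and $\mathbb K=\mathbb F_Q=\mathbb F_q(\xi)$. These fields can be constructed deterministically in polynomial time [21]. We use the convention $0^0=1$.

Fix an $\mathbb F_2$-basis $\beta_1,\dots,\beta_N$ of $\mathbb K$. The map $w\mapsto(\mathrm{Tr}(\beta_aw))_{a\le N}$, where $\mathrm{Tr}(y)=\sum_{i<N}y^{2^i}$, is a bijection from $\mathbb K$ to assignments. The indicator that clause $j$ is violated is a product $\Pi_j(w)$ of at most three factors, each of the form $\mathrm{Tr}(\beta_aw)$ or $1+\mathrm{Tr}(\beta_aw)$. Define
$$F(y)=\sum_eF_ey^e=\sum_j\beta_j\Pi_j(y)\bmod(y^Q-y).$$
Then $F$ has a root in $\mathbb K$ exactly when $\varphi$ is satisfiable. Its exponents are below $Q$ and have at most three ones in binary, because reduction modulo $y^Q-y$ only carries bits cyclically.

### 3.2 The Code

A *node* is a pair $v=(i,e)$ with $0\le i\le N$ and $0\le e<2^i$, where $e$ has at most three ones in binary. The $O(N^4)$ nodes form a tree with root $o=(0,0)$. For $\sigma\in\{0,1\}$, the $\sigma$-child of $(i,e)$ is $(i+1,e+\sigma2^i)$, if that pair is a node.

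Put $M=2k^2+k$ and $W=9M\le h^r$. We work with tuples $Y=(Y_v)_v$ of $W\times W$ matrices over $\mathbb K$, one per node, with rows and columns indexed from zero. Each $w\in\mathbb K$ gives a tuple
$$H^w_{(i,e)}(j,l)=w^{\,e+2^i(j+l)} .$$

**Lemma 6 (Short representations).** *In time $\mathrm{poly}(p)$ one can list tuples $G^1,\dots,G^\ell$, with $\ell\le tq^{r+3}$, such that every matrix $G^\alpha_v$ has rank at most one and every $H^w$ is a sum of at most $t$ members of the list.*

For $c\in\mathbb F_2^\ell$ put $Y(c)=\sum_\alpha c_\alpha G^\alpha$. The code $C_\varphi$ consists of those $c$ for which every $Y_v(c)$ is a Hankel matrix, say $Y_v(c)(j,l)=a_v(j+l)$, and for all $0\le j<4M$,
$$a_{v'}(j)=a_v(2j+\sigma)\quad\text{whenever $v'$ is the $\sigma$-child of $v$},\tag{1}$$
$$a_{(N,0)}(j)-a_o(j)=0,\qquad a_{(N,1)}(j)-a_o(j+1)=0,\qquad\sum_eF_e\,a_{(N,e)}(j)=0.\tag{2}$$
These are polynomially many $\mathbb F_2$-linear conditions on $c$.

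A word of $X_\varphi$ has three parts: an $N^2$-bit description of $\varphi$ with each bit repeated $2k+1$ times, a word $c\in C_\varphi$, and zeros up to length $p$. Its label is $\pi(a_o(0))$, where $\pi:\mathbb K\to\mathbb F_2$ is a fixed linear map with $\pi(1)=1$.

### 3.3 Decoding

For nonzero $P\in\mathbb K[y]$, let $V_P$ be the space of sequences $d(0),d(1),\dots$ in $\mathbb K$ with $\sum_lP_l\,d(j+l)=0$ for all $j\ge0$. A sequence has *order* at most $M$ if it lies in some $V_P$ with $\deg P\le M$. Orders are subadditive. The Berlekamp–Massey algorithm [19] finds the minimal polynomial of a sequence of order at most $M$ from its first $2M$ terms.

Flipping $k$ bits changes each $Y_v$ by a matrix of rank at most $k$. The first step turns this arbitrary error into a recurrent one.

**Lemma 7 (Hankel repair).** *Suppose $Y(j,l)=a(j+l)+E(j,l)$ for $0\le j,l<W$, where $\mathrm{rank}\,E\le k$. From $Y$ one can compute, in polynomial time, values $a'(j)=a(j)+d(j)$ for $0\le j<8M$, where $d$ is some sequence of order at most $M$.*

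Write $T_{(i,e)}d(j)=d(2^ij+e)$. The three expressions in (2) correspond to the operators
$$A_1d(j)=d(Qj)-d(j),\qquad A_2d(j)=d(Qj+1)-d(j+1),\qquad A_3d(j)=\sum_eF_e\,d(Qj+e).$$

**Lemma 8 (Recovering the error).** *Suppose $F$ has no root in $\mathbb K$ and $d$ has order at most $M$. Then $d(0)$ can be computed in polynomial time from $F$ and the first $2M$ terms of $A_1d$, $A_2d$ and $A_3d$.*

The decoder applies Lemma 7 at every node and uses (1) to express all errors through the error at the root. It then removes that error using (2) and Lemma 8. Only this last step needs $\varphi$ to be unsatisfiable.

## 4 Private Selection without Proxies

### 4.1 The Selector and Its Private Release

Identify $\mathbb F_2$ with $\{\pm1\}$ by $0\mapsto+1$ and $1\mapsto-1$. Fix a constant $\epsilon\in(0,1]$, let $\eta$ be the power of two in $(\epsilon/8,\epsilon/4]$, and set
$$R=\frac{16\lceil\log p\rceil}{\eta},\qquad\delta=p^{-k},\qquad\kappa=kR=\Theta\!\left(\frac{\log(1/\delta)}{\epsilon}\right).$$
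The universe is $[p]\times\{\pm1\}$, and a record $(i,\sigma)$ is a vote $\sigma$ for position $i$. In this section *efficient* means uniform time polynomial in $p$ and $|\mathcal D|$.

Let $\nu_i$ be the sum of the votes for position $i$, and let $\mathrm{sgn}(0)=+1$. With $g$ from Theorem 5, define
$$\Delta(\mathcal D)=\sum_{i=1}^p\max\{0,R-|\nu_i|\},\qquad
f(\mathcal D)=\begin{cases}g(\mathrm{sgn}\,\nu_1,\dots,\mathrm{sgn}\,\nu_p)&\text{if }\Delta(\mathcal D)\le\kappa,\\-1&\text{otherwise.}\end{cases}$$
For an integer $\nu$, let $\mathsf S(\nu)$ be $\mathrm{sgn}(\nu)$, flipped with probability $\frac12(1-\eta)^{|\nu|}$.

**Algorithm 1.**

1. Draw $\tilde x_i=\mathsf S(\nu_i)$ independently for each $i\in[p]$.
2. Independently draw $\mathsf S(5\kappa/4-\Delta(\mathcal D))$. If it is $+1$, output $g(\tilde x)$. Otherwise output $-1$.

**Proposition 9.** *Algorithm 1 is efficient and $\epsilon$-private. For $p\ge110$, it outputs $f(\mathcal D)$ with probability at least $1-\delta$ on every $\mathcal D$ on which $f$ is $\kappa$-stable.*

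### 4.2 The Lower Bound

Let $\mathcal N_p$ be the family of data sets with $pR$ records on which $f$ is $\kappa$-stable. The statements below exclude algorithms that work for all sufficiently large $p$.

**Theorem 10 (Privacy without proxies).**

1. *Let $k=k(p)\le p^{1/24}$ be an integer computable in time $\mathrm{poly}(p)$, with $k\to\infty$. There is an efficiently computable admissible choice of the other parameters for which, under randomized ETH, no efficient sound pair has radius $(\log^6k)(\log p)/\epsilon$ for $f$ on $\mathcal N_p$.*
2. *For every $\gamma\in(0,1)$ there is an efficiently computable admissible choice with $k=\Theta(p^{1/9})$ for which an efficient sound pair of radius $\kappa^\gamma$ for $f$ on $\mathcal N_p$ exists if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$.*

For the statistical version, let $P_x$ be uniform on $\{(i,x_i):i\in[p]\}$. For $y=\pm1$, let the model $\mathcal M_y$ consist of those $P_x$ for which $g$ equals $y$ throughout the Hamming ball of radius $k$ about $x$.

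**Corollary 11 (Sample complexity).** *Take the parameters of Theorem 10(1). An efficient $\epsilon$-private algorithm identifies the model from $pR=O(p\log p/\epsilon)$ i.i.d. samples, with error probability at most $\delta$. Let $n$ be efficiently computable, with*
$$n\le\frac{p}{\log^6k}\cdot\frac{\log(1/\delta)}{\epsilon}.$$
*Under randomized ETH, no efficient sound pair, given $n$ samples, certifies the correct model at radius $\log(1/\delta)/\epsilon$ with probability $0.9$ for every distribution in the two models.*

Without privacy, $O(p\log p)$ samples reveal $x$. The subsampling method of [22] multiplies this by $O(\log(1/\delta)/\epsilon)$. It is therefore within a factor $O(\log p\,\log^6k)$ of the best efficient proxy. Efficient proxies in turn lose a factor $\Omega(k/\log^6k)$ to the algorithm in the corollary.

**Corollary 12 (Computable output probabilities).** *Take the parameters of Theorem 10(1) and assume randomized ETH. Consider an $\epsilon$-private mechanism with outputs $\pm1$ whose two output probabilities can be approximated within a factor of two by an efficient deterministic algorithm. It cannot output $f$ with error probability at most $p^{-\log^6k}$ throughout $\mathcal N_p$.*

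By comparison, Algorithm 1 has error probability at most $p^{-k}$. The proofs for this section are in Appendix C.

## 5 The Distance to Instability of the Lasso

Let $U=[-1,1]^p\times[-B,B]$ and $B,\Lambda>0$. For $\mathcal D=(X,\boldsymbol y)$ consider
$$\min_{\theta\in\mathbb R^p}\ \tfrac12\|\boldsymbol y-X\theta\|_2^2+\Lambda\|\theta\|_1 .$$
If the minimizer is not unique, put $f_L(\mathcal D)=\bot$ and $\mu(\mathcal D)=0$. Otherwise call it $\theta$, and let $f_L(\mathcal D)=S$ be its support. Uniqueness makes $H=X_S^TX_S$ invertible, since a short move along a kernel vector of $X_S$ would preserve optimality. Extend vectors indexed by $S$ with zeros, and define
$$\begin{aligned}
s_j&=|\theta_j|,& v_j&=H^{-1}e_j&&(j\in S),\\
s_j&=\Lambda-|X_j^T(\boldsymbol y-X\theta)|,\quad& v_j&=e_j-H^{-1}X_S^TX_j\quad&&(j\notin S),
\end{aligned}$$
$$\mu(\mathcal D)=\min_{j\in[p]}\frac{s_j}{\|v_j\|_1\,(B+\|\theta\|_1)} .$$
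Computing $\mu$ takes one Lasso fit and linear algebra.

**Theorem 13.** *Let $\hat d=\max\{0,\mu/3-1\}$. Then $(f_L,\hat d)$ is a proxy. If the minimizer on $\mathcal D$ is unique and $\|\theta\|_1\le B$, then*
$$\mu(\mathcal D)/3-1\le\mathrm{dist}_{f_L}(\mathcal D)\le16\,\mu(\mathcal D).$$

The mechanism of [22] thus releases the support with probability $1-\delta$ on every such data set on which the support is stable to $96\log(1/\delta)/\epsilon+48$ changes. The norm condition holds in their setting, where $B=s$ and the minimizer is $s$-sparse with entries in $(-1,1)$. Their box constraint is then inactive. The proof is in Appendix D.

## A Privacy and Proxies

*Proof of Theorem 3.* Let $n'=n+\lceil\rho\rceil$ and $\alpha=\epsilon\beta/2$. The seed consists of $J$ independent random tapes for $\mathcal A$. For $|\mathcal D|\le n'$, put $u_y(\mathcal D)=\Pr[\mathcal A(\mathcal D)\ne y]$, and let $\hat u_y(\mathcal D)$ be the corresponding fraction of the tapes.

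An empirical distribution function from $J$ samples has uniform error above $\alpha/2$ with probability at most $2e^{-J\alpha^2/2}$ [18]. Order the outputs, and take a union bound over the at most $(|U|+1)^{n'}$ data sets. For $J$ as in the theorem, with probability at least $1-\zeta$ we have $|\hat u_y(\mathcal D)-u_y(\mathcal D)|\le\alpha$ for all $y$ and all such $\mathcal D$. Fix a seed with this property.

Since $\delta\le(e^\epsilon-1)\beta$, privacy gives $u_y(\mathcal D')+\beta\le e^\epsilon(u_y(\mathcal D)+\beta)$ for neighbors. Also $|\log(\hat u_y+\beta)-\log(u_y+\beta)|\le\alpha/\beta=\epsilon/2$. Hence each $\log(\hat u_y+\beta)$ has sensitivity at most $2\epsilon$.

Let $\hat f(\mathcal D)$ be the most frequent output, with ties broken in a fixed order. Put $\hat u=\min_y\hat u_y$ and
$$\hat d(\mathcal D)=\max\left\{0,\ \min\left\{\frac{-\log(2(\hat u(\mathcal D)+\beta))}{2\epsilon}-1,\ \ n'-|\mathcal D|\right\}\right\}.$$
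For $|\mathcal D|>n'$ put $\hat f=\bot$ and $\hat d=0$. Then $\hat d$ has sensitivity at most $1$.

Suppose $|\mathcal D|<n'$, and a neighbor $\mathcal D'$ has $\hat f(\mathcal D')\ne y=\hat f(\mathcal D)$. Then $\hat u_y(\mathcal D')\ge1/2$, so $\hat u(\mathcal D)+\beta\ge e^{-2\epsilon}/2$ and $\hat d(\mathcal D)=0$. Thus $\hat d$ vanishes on all unstable data sets, and the pair is a proxy. On $\mathcal N$ we have $\hat u_{f(\mathcal D)}(\mathcal D)\le2\beta$, which gives $\hat f=f$ and $\hat d\ge\rho$. □

## B The Decodable Code

### B.1 Proof of Lemma 6

Fix $\Gamma\subseteq\mathbb F_q$ of size $2mrh$. Lagrange interpolation gives $\lambda_\tau\in\mathbb K$ such that $\Pi(\xi)=\sum_{\tau\in\Gamma}\lambda_\tau\Pi(\tau)$ for every polynomial $\Pi$ of degree below $|\Gamma|$. For $z\in\mathbb F_q^r$ and $j<h^r$ with base-$h$ digits $j_0,\dots,j_{r-1}$, write $z^{[j]}=\prod_az_a^{j_a}$.

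Let $\Omega\subseteq\mathbb K$ consist of the elements with at most three nonzero coordinates in the basis $1,\xi,\dots,\xi^{m-1}$. Then $|\Omega|\le m^3q^3$. The list is indexed by $(\tau,z,u)\in\Gamma\times\mathbb F_q^r\times\Omega$:
$$G^{\tau,z,u}_{(i,e)}(j,l)=u^e\left(\lambda_\tau z^{[j]}z^{[l]}\right)^{2^i}.$$
It has at most $tq^{r+3}$ members, and every matrix has rank at most one.

Fix $w\in\mathbb K$. For $0\le a<r$ write $w^{h^a}=\phi_a(\xi)$, where $\phi_a\in\mathbb F_q[y]$ has degree below $m$. Put $\phi=(\phi_0,\dots,\phi_{r-1})$. The polynomial $\prod_a\phi_a^{j_a+l_a}$ has degree below $2mrh$, so
$$w^{j+l}=\sum_{\tau\in\Gamma}\lambda_\tau\,\phi(\tau)^{[j]}\phi(\tau)^{[l]}.\tag{3}$$

Next write $w=w_1+\dots+w_m$ with $w_a\in\xi^{a-1}\mathbb F_q$, and put $w_J=\sum_{a\in J}w_a$ for $J\subseteq[m]$. If $e$ has at most three ones in binary, then $u\mapsto u^e$ is a product of at most three additive maps. So $w_J^e$ is a polynomial of degree at most three in the indicator vector of $J$. Möbius inversion in characteristic two gives
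$$w^e=\sum_{|I|\le3}\ \sum_{J\subseteq I}w_J^e=\sum_{J\in\mathcal J}w_J^e.\tag{4}$$
Here $\mathcal J$ consists of the sets that occur an odd number of times in the double sum. It does not depend on $e$, it has at most $m^3$ members, and $w_J\in\Omega$ for each of them.

Raise (3) to the power $2^i$ and multiply by (4). This gives $H^w=\sum_{\tau\in\Gamma}\sum_{J\in\mathcal J}G^{\tau,\phi(\tau),w_J}$, a sum of at most $t$ terms. Repeated terms cancel in pairs. □

### B.2 Proof of Lemma 7

Identify polynomials with their coefficient vectors. The known matrix
$$Z(j,l)=Y(j,l+1)-Y(j+1,l)=E(j,l+1)-E(j+1,l),\qquad0\le j,l<W-1,$$
has rank at most $2k$. Consider the conditions $Z\cdot(y^iP)=0$, for $0\le i<k$, on a polynomial $P$ of degree at most $2k^2$. They amount to at most $2k^2$ independent equations in $2k^2+1$ unknowns. Compute a nonzero solution $P$.

For $0\le i\le k$ put $u_i=E\cdot(y^iP)$. The conditions say that $u_{i+1}(j)=u_i(j+1)$ for $j<W-1$. Hence $u_i(j)=u_0(j+i)$ whenever $j+i<W$. These $k+1$ vectors lie in the column space of $E$, so they are dependent. Thus some nonzero $\tilde P$ of degree at most $k$ satisfies
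$$\sum_i\tilde P_i\,u_0(j+i)=0\qquad(0\le j<W-k).$$

By forward substitution, compute any $a'$ with $\sum_lP_l\,a'(j+l)=(YP)(j)$ for $0\le j<W$. Then $\sum_lP_l\,(a'-a)(j+l)=u_0(j)$. So $a'-a$ obeys the recurrence with polynomial $\tilde PP$ at every shift $j<W-k$. Its first $W-k\ge8M$ terms therefore agree with a member of $V_{\tilde PP}$, and $\deg\tilde PP\le M$. □

### B.3 Proof of Lemma 8

View a sequence $d$ as the linear functional $\mathcal L$ on $\mathbb K[y]$ with $\mathcal L(y^j)=d(j)$. Then $d\in V_P$ exactly when $\mathcal L$ vanishes on the multiples of $P$. The sequence $T_{(i,e)}d$ corresponds to the functional
$$\Pi\mapsto\mathcal L\big(y^e\,\Pi(y^{2^i})\big).\tag{5}$$
Since $P(y^Q)=P(y)^Q$, each $T_{(N,e)}$ preserves each $V_P$. So does the shift, and hence so do $A_1,A_2,A_3$.

**Uniqueness.** Suppose $d\in V_P$ and $A_1d=A_2d=A_3d=0$. Let $P_0$ be the product of the distinct irreducible factors of $P$. For large $s$, $P$ divides $P_0^{Q^s}=P_0(y^{Q^s})$, so $T_{(N,0)}^sd\in V_{P_0}$. But $A_1d=0$ says that $T_{(N,0)}d=d$. Therefore $d\in V_{P_0}$, and
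$$d(j)=\sum_w\omega_ww^j,$$
where $w$ ranges over the distinct roots of $P_0$ in an algebraic closure.

From $A_1d=A_2d=0$ we get $d(Qj+1)=d(j+1)=d(Qj+Q)$. Together with $A_3d=0$, this gives
$$\sum_w\omega_w(w-w^Q)(w^Q)^j=0,\qquad\sum_w\omega_wF(w)(w^Q)^j=0\qquad(j\ge0).$$
The elements $w^Q$ are distinct, so the Vandermonde determinant shows that every coefficient vanishes. If $\omega_w\ne0$, then $w^Q=w$ and $F(w)=0$, making $w$ a root of $F$ in $\mathbb K$. Hence $d=0$.

**Computation.** Let $d$ have minimal polynomial $P$, of degree at most $M$. Each $A_id$ lies in $V_P$, so we can compute its minimal polynomial $P_i$ and as many of its terms as we need.

Decompose $V_P$ as a direct sum according to the prime-power factors of $P$. Every component of $d$ is nonzero, by minimality, and the $A_i$ preserve the summands. By uniqueness, each component has a nonzero image under some $A_i$. So every irreducible factor of $P$ divides some $P_i$, and $P$ divides $P^*=(P_1P_2P_3)^M$.

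The space $V_{P^*}$ has dimension at most $3M^2$. Use initial terms as coordinates on it. The matrices of the $A_i$ are obtained by computing $y^{Qj+e}\bmod P^*$ through repeated squaring. By uniqueness, $d$ is the only member of $V_{P^*}$ with the three given images, and Gaussian elimination finds it. □

### B.4 Proof of Theorem 5

Admissibility ensures that the words fit in $p$ bits. Sampling and labeling are linear algebra.

**Satisfiable formulas.** Let $w\in\mathbb K$ be a root of $F$. Lemma 6 gives $c^*$ of weight at most $t$ with $Y(c^*)=H^w$. The sequences $a_{(i,e)}(j)=w^{e+2^ij}$ satisfy (1). They satisfy (2) because $w^Q=w$ and $F(w)=0$. Thus $c^*\in C_\varphi$, and its label is $\pi(1)=1$. Let $x^*$ equal $c^*$ in the code positions and zero elsewhere. Part 2 follows by linearity.

**Unsatisfiable formulas.** We describe $g$ on an input within distance $k$ of a word $x\in X_\varphi$ with sequences $a_v$. Majority votes recover $\varphi$. The received code bits determine each $Y_v(c)$ up to an error of rank at most $k$. Lemma 7 gives $a'_v=a_v+d_v$ on $[0,8M)$, where each $d_v$ has order at most $M$. Put $d=d_o$.

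Every $T_vd$ has order at most $M$. Indeed, the powers $1,y^{2^i},\dots,y^{M2^i}$ are dependent modulo the minimal polynomial of $d$, and (5) turns this dependence into a recurrence. So $z_v=d_v-T_vd$ has order at most $2M$.

We compute the $z_v$ down the tree, starting from $z_o=0$. If $v'$ is the $\sigma$-child of $v$, then $T_{v'}d(j)=T_vd(2j+\sigma)$. By (1),
$$z_{v'}(j)=a'_{v'}(j)-a'_v(2j+\sigma)+z_v(2j+\sigma)\qquad(0\le j<4M).$$
Berlekamp–Massey extends these $4M$ terms to the $8M$ needed at the next level.

We now know $a'_v-z_v=a_v+T_vd$ on $[0,8M)$ at every node. Substitute these sequences into the left sides of (2). The contributions of the $a_v$ vanish, leaving the first $4M$ terms of $A_1d$, $A_2d$ and $A_3d$. Lemma 8 gives $d(0)$, and $g$ outputs $\pi(a'_o(0)-d(0))=\chi(x)$.

On any other input, $g$ runs the same procedure, and outputs $0$ if a step fails or exceeds its stated degree bound. The running time is always $\mathrm{poly}(p)$. □

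## C Private Selection without Proxies

### C.1 Proof of Proposition 9

The draws can be made exactly with polynomially many fair coins. Changing $\nu$ by one changes each output probability of $\mathsf S(\nu)$ by a factor of at most $1/(1-\eta)\le e^{2\eta}$. One record changes a single $\nu_i$ by one and $\Delta$ by at most one. The algorithm is therefore $4\eta$-private, and $4\eta\le\epsilon$.

Let $f$ be $\kappa$-stable on $\mathcal D$. The draw in step 2 is $+1$ if $\Delta\le\kappa$, and $-1$ if $\Delta>3\kappa/2$, in each case except with probability $\frac12e^{-\eta\kappa/4}\le\delta/2$. This settles the case $\Delta>3\kappa/2$.

Suppose $\Delta\le3\kappa/2$. Then at most $3k$ positions have $|\nu_i|\le R/2$. Let $Z$ be the sum of $2|\nu_i|+1$ over the positions flipped in step 1. By independence,
$$\mathbb E\,e^{\eta Z/4}\le\prod_i\left(1+e^{-\eta|\nu_i|/2}\right)\le\exp\left(3k+pe^{-\eta R/4}\right)\le e^{3k+1}.$$
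Hence $\Pr[Z>\kappa/2]\le e^{3k+1}p^{-2k}\le\delta/2$, using $p\ge2e^4$.

Assume $Z\le\kappa/2$. Add votes to replace each flipped $\nu_i$ by $-\nu_i$, or by $-1$ if $\nu_i=0$. This takes at most $Z$ records and does not increase $\Delta$. At most $\kappa/2$ further votes, agreeing with the new signs, make $\Delta$ at most $\kappa$. The resulting data set is within distance $\kappa$ of $\mathcal D$, and $f$ equals $g(\tilde x)$ on it. So $g(\tilde x)=f(\mathcal D)$.

If this value is $-1$, the output is correct whatever step 2 draws. If it is $+1$, then $\Delta(\mathcal D)\le\kappa$, and step 2 fails with probability at most $\delta/2$. □

### C.2 Proof of Theorem 10

**Claim 14.** *An efficient sound pair of radius $2Rt$ for $f$ on $\mathcal N_p$ gives a bounded-error algorithm, running in time $\mathrm{poly}(p)$, for 3SAT with at most $N$ variables and $N$ clauses.*

*Proof.* Sample $x\in X_\varphi$, and let $\mathcal D_x$ contain $R$ copies of each $(i,x_i)$. Test whether the pair certifies $\chi(x)$ at radius $2Rt$ on $\mathcal D_x$.

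Suppose $\varphi$ is unsatisfiable. Any $\kappa=kR$ changes to $\mathcal D_x$ leave $\Delta\le\kappa$ and alter at most $k$ signs. By Theorem 5, $\mathcal D_x\in\mathcal N_p$ and $f(\mathcal D_x)=\chi(x)$. The test passes with probability at least $0.9$.

Suppose $\varphi$ is satisfiable. Adding $x^*$ splits $X_\varphi$ into pairs of words with opposite labels, whose data sets are at distance at most $2Rt$. For a sound seed, at most one word of each such pair passes. The test passes with probability at most $0.55$. A constant number of repetitions separates the two cases. □

**Part 1.** Take
$$m=h=\lceil\log_2k\rceil,\qquad r=\left\lceil\frac{\log(27k^2)}{\log h}\right\rceil,\qquad b=\left\lfloor\frac{\log_2p}{2(r+3)}\right\rfloor .$$
For large $p$ we have $r+3\le3\log k/\log h$. Since $k\le p^{1/24}$, it follows that $b\ge4\log_2h-1$, and so $q\ge h^4/2\ge2mrh$. Also
$$q^{r+3}\le\sqrt p,\qquad t=2h^5r=o(\log^6k),\qquad N=\Theta(\log p\,\log\log k)=\omega(\log p).$$
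The parameters are therefore admissible for large $p$, and $2Rt=o((\log^6k)(\log p)/\epsilon)$.

Given a formula with at most $N_0$ variables and clauses, choose the least $p$, above a fixed constant, with $N(p)\ge N_0$. For large $N_0$ we have $N_0>N(p-1)=\omega(\log p)$, so $p=2^{o(N_0)}$. Claim 14 would then contradict randomized ETH.

**Part 2.** Take
$$r=\lceil20/\gamma\rceil,\qquad m=h=\lfloor p^{1/(3r)}\rfloor,\qquad b=\lceil\log_2(2rm^2)\rceil,\qquad k=\lfloor m^{r/3}\rfloor .$$
Then $tq^{r+3}+3kN^2=O(m^{2r+11})=o(p)$, and the parameters are admissible for large $p$. Moreover $k=\Theta(p^{1/9})$, $N=p^{\Omega(1)}$, and $2Rt=O(m^5\log p)\le\kappa^\gamma$ for large $p$. By Claim 14, a pair as in the theorem puts 3SAT in $\mathsf{BPP}$.

Conversely, suppose $\mathsf{NP}\subseteq\mathsf{BPP}$. Take $\hat f=f$ and
$$\hat d(\mathcal D)=\min\big\{\mathrm{dist}_f(\mathcal D),\ \kappa,\ \max\{0,\,pR+\kappa-|\mathcal D|\}\big\}.$$
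This is a proxy of radius $\kappa$, computable in polynomial time with an $\mathsf{NP}$ oracle. Simulate the oracle with error small enough for a union bound over all data sets of size at most $pR+\kappa$. □

### C.3 Proofs of the Corollaries

*Proof of Corollary 11.* The algorithm outputs $g(\mathsf S(\nu_1),\dots,\mathsf S(\nu_p))$, which is $\epsilon$-private as above. Given a sample from $P_x$, position $i$ disagrees with $x_i$ independently with probability $\frac12(1-\eta)^{|\nu_i|}$. So any fixed $k$ positions all disagree with probability at most $(1-\eta k/p)^{pR}\le p^{-16k}$. A union bound over at most $p^k$ choices gives error probability at most $\delta$.

For the lower bound put $\rho=\log(1/\delta)/\epsilon$. Run the test of Claim 14 at radius $\rho$ on $n$ samples from $P_x$. If $\varphi$ is unsatisfiable, then $P_x\in\mathcal M_{\chi(x)}$, and the test passes with probability at least $0.9$.

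If $\varphi$ is satisfiable, use the same sampled positions for $x$ and $x+x^*$. The distance between the two samples does not depend on $x$, and its mean is at most $2nt/p=o(\rho)$. So with probability at least $0.8$, the seed is sound and this distance is at most $\rho$. On that event at most half the words pass, so the test passes with probability at most $0.6$. This contradicts randomized ETH as before. □

*Proof of Corollary 12.* Let $\hat f(\mathcal D)$ be the output with the larger estimated probability. Put $\hat d(\mathcal D)=2Rt$ if the other estimate is at most $e^{-2\epsilon Rt}/12$, and $\hat d(\mathcal D)=0$ otherwise.

In the first case, privacy bounds the probability of the other output by $1/6$ throughout distance $2Rt$ of $\mathcal D$. There its estimate is at most $1/3$, while the estimate for $\hat f(\mathcal D)$ is at least $5/12$. So the pair is sound. For large $p$ we have $p^{-\log^6k}\le e^{-2\epsilon Rt}/24$. The stated error bound would therefore give radius $2Rt$ on $\mathcal N_p$, and Claim 14 would again contradict randomized ETH. □

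## D The Lasso

*Proof of Theorem 13.* Fix a data set with a unique minimizer, with support $S$ and sign vector $\sigma$. The optimality conditions give $\theta_S=H^{-1}(X_S^T\boldsymbol y-\Lambda\sigma)$.

We will vary the weights of records while holding $S$ and $\sigma$ fixed. Define $\theta$, $v_j$, $s_j$ and $\mu$ by the weighted versions of their formulas, reading $s_j$ as $\sigma_j\theta_j$ for $j\in S$. If $H$ is invertible and all $s_j>0$, then $\theta$ is the unique minimizer. If $H$ is invertible and some $s_j<0$, then no minimizer has support $S$ and signs $\sigma$. When $\mu>0$, its definition gives
$$\sum_{i,j\in S}|(H^{-1})_{ij}|=\sum_{j\in S}\|v_j\|_1\le\frac{\|\theta\|_1}{\mu\,(B+\|\theta\|_1)}\le\frac1\mu .\tag{6}$$

**Sensitivity and soundness.** Vary the weight $w$ of one record $(x,y)$. Put $z=y-\langle x,\theta\rangle$, so that $|z|\le B+\|\theta\|_1$. Differentiating in $w$ gives, almost everywhere,
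$$\dot\theta=H^{-1}x_S\,z,\qquad\dot v_j=-H^{-1}x_S\langle v_j,x\rangle,\qquad|\dot s_j|\le|\langle v_j,x\rangle z| .$$
By (6), $\|H^{-1}x_S\|_1\le1/\mu$. So each of $\log s_j$, $\log\|v_j\|_1$ and $\log(B+\|\theta\|_1)$ has derivative at most $1/\mu$ in absolute value. Consequently $|\dot\mu|\le3$ almost everywhere, as long as $H$ is invertible and $\mu>0$.

Suppose $\mu(\mathcal D)>3$, and move the weight by one unit to reach a neighbor $\mathcal D'$. On any initial part of this path on which the preceding bound applies, $\mu\ge\mu(\mathcal D)-3>0$. By (6), $H^{-1}$ stays bounded there. So $H$ cannot become singular, no slack can reach zero, and the bound applies along the whole path. Hence $f_L(\mathcal D')=S$ and $\mu(\mathcal D')\ge\mu(\mathcal D)-3$.

The last inequality is trivial when $\mu(\mathcal D)\le3$. By symmetry, $\mu$ has sensitivity at most $3$. It is also at most $3$ on every unstable data set. So $(f_L,\hat d)$ is a proxy, which gives the lower bound on $\mathrm{dist}_{f_L}$.

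**The upper bound.** Assume $\|\theta\|_1\le B$, and let $w=\lfloor16\mu\rfloor+1$. We first add $w$ copies of one record so that some slack becomes negative.

If $\mu=0$, some $j\notin S$ has $s_j=0$. The record $(e_j,\pm B)$, with the appropriate sign, leaves $\theta$ unchanged and makes $s_j$ negative.

If $\mu>0$, let $j$ attain the minimum, so that $s_j\le2B\mu\|v_j\|_1$. Take $x=\frac14\mathrm{sgn}(v_j)$ and $y=\pm B$. The residual $z=y-\langle x,\theta\rangle$ at the original $\theta$ has the sign of $y$, and $|z|\ge3B/4$. By (6), $L=x_S^TH^{-1}x_S\le1/(32\mu)$. The Sherman–Morrison formula shows that adding the copies changes $\theta_j$ (if $j\in S$) or the residual correlation of feature $j$ (if $j\notin S$) by exactly $\langle v_j,x\rangle z/(1/w+L)$. The size of this change exceeds
$$\frac{\|v_j\|_1}{4}\cdot\frac{3B}{4}\cdot\frac{32\mu}{3}=2B\mu\|v_j\|_1\ge s_j .$$
One choice of the sign of $y$ therefore makes the slack negative.

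Finally, suppose $f_L$ were $w$-stable on $\mathcal D$. For every $\alpha\in[0,1]$, adding $w$ copies of $(\alpha x,\alpha y)$ would give a unique minimizer with support $S$. These minimizers are bounded and their limit points are minimizers, so they vary continuously with $\alpha$. Their signs would thus remain $\sigma$, contradicting the negative slack at $\alpha=1$. Hence $\mathrm{dist}_{f_L}(\mathcal D)\le w-1\le16\mu(\mathcal D)$. □
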